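\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Short Proofs of Identifiability for\\ Structured Nonlinear ICA with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\"alv\"a et al.\ (2021) proved that independent components with temporal or spatial dependence can be identified from a nonlinear mixture, even when it is corrupted by additive noise of unknown law. Their result consists of a denoising theorem and a demixing theorem. We give short, self-contained proofs of both, with no added assumptions. For denoising, we work with one scalar projection of the signal at a time. Analytic functions of several variables and Hadamard's factorization theorem are then replaced by one application of Jensen's formula. For demixing, we divide one entry of a matrix identity by another. This replaces both the eigenvalue decomposition and the Baire category argument of the original proof.
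\end{abstract}

\section{Introduction}

Features learned from unlabelled data can be interpreted as its true sources only if the distribution of the data determines them. When the mixing is nonlinear, independence of the sources does not ensure this \citep{HP99}, but dependence of each source across time can \citep{HM17,SO23}. Structured Nonlinear ICA (SNICA), due to \citet{H21}, carries this principle to arbitrary index sets and to observations with additive noise of unknown law. Its main identifiability result has two halves. Theorem~1 of that paper recovers the law of the noise-free signal, and Theorem~2 recovers the demixing function from this law.

The published proofs are considerably heavier than the statements. The first applies Hadamard's factorization theorem, one variable at a time, to an entire function of several variables. It then bounds the total degree of the exponent and splits a quadratic form into positive and negative parts. The second builds an eigenvalue decomposition from three instances of a matrix identity, and uses Baire's theorem to show that the eigenvalues can be made distinct on a dense set.

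Our first contribution is a proof of the denoising theorem in one complex variable. Along any line, the characteristic functions of two candidate signals have a quotient with neither zeros nor poles. Jensen's formula shows that this quotient is $e^{-\delta w^2/2}$ for a real number $\delta$, and either sign of $\delta$ would reveal a Gaussian summand.

Our second contribution is a direct proof of the demixing theorem. If one recovered component depends on two sources, then the quotient of two scalar equations shows that both sources are locally quasi-Gaussian, which is exactly what the hypothesis forbids.

Both proofs start from identities found in earlier work, which we derive again. The simplification lies in how the conclusions are drawn from them.

\section{Background}

A model is identifiable up to a class of transformations if any two parameter values giving the same law of the observations differ by such a transformation. We therefore always compare two models, and mark the objects of the second with a tilde. Equality in law is written $\eqd$, and $\langle u,v\rangle=\sum_j u_jv_j$, also for complex vectors.

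From complex analysis we use the identity theorem, the existence of an entire logarithm of an entire function without zeros, and the following two standard facts.
\begin{itemize}
\item (F) Let $\mu$ be a complex measure on $\R^d$ with $\int e^{c\|y\|}\,d|\mu|(y)<\infty$ for all $c>0$. If $\hat\mu(u)=\int e^{\ii\langle u,y\rangle}d\mu(y)$ vanishes near $0$, then $\mu=0$. Indeed, for each $u\in\R^d$ the entire function $w\mapsto\hat\mu(wu)$ vanishes on a real interval, hence at $w=1$, and the Fourier transform is injective.
\item (J) Let $\phi$ be entire, with $\phi(0)=1$ and no zero on the circle $|w|=r$. Then the mean of $\log|\phi|$ over this circle is nonnegative. Indeed, by Jensen's formula it equals $\sum\log(r/|a|)$, summed with multiplicity over the zeros $a$ inside the circle \citep[Chapter~5, Theorem~1.1]{SS03}.
\end{itemize}

\section{Definition of the model}

We recall the SNICA model. Let $\T$ be a discrete index set. The sources $(s^{(i)}_t)_{t\in\T}$, $1\le i\le N$, are mutually independent real processes, and the law of $s_t=(s_t^{(1)},\dots,s_t^{(N)})$ does not depend on $t$. One observes
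\begin{equation}\label{eq:model}
x_t=z_t+\varepsilon_t,\qquad z_t=f(s_t),\qquad t\in\T,
\end{equation}
where $f$ is injective with values in $\R^M$, $M\ge N$. The noise vectors $\varepsilon_t$ are i.i.d.\ and independent of $(z_t)_{t\in\T}$. Their common law is arbitrary.

\section{Identifiability}

We state the two theorems of \citet{H21}, keeping their numbering and the labels of their assumptions, and then explain how they combine.

\subsection{Identifiability under unknown noise}

Here the form $z_t=f(s_t)$ plays no role: $(z_t)_{t\in\T}$ may be any family of identically distributed random vectors in $\R^M$. Fix two indices $t_1\ne t_2$.
\begin{itemize}
\item (A1) [Tails] There are constants $A,B$ and $\rho<3$ with $\E e^{\langle\lambda,z_{t_1}\rangle}\le Ae^{B\|\lambda\|^\rho}$ for all $\lambda\in\R^M$.
\item (A2) [Non-degeneracy] There is no $\zeta\in\C^M$ with $\E[e^{\langle\zeta,z_{t_2}\rangle}\mid z_{t_1}]=0$ almost surely.
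\item (A3) [No Gaussian summand] No projection $\langle\eta,z_{t_1}\rangle$, $\eta\in\R^M$, has the law of a sum of two independent variables one of which is Gaussian with positive variance.
\end{itemize}

\begin{Theorem}\label{th:noise}
Suppose that the models $x_t=z_t+\varepsilon_t$ and $\tilde x_t=\tilde z_t+\tilde\varepsilon_t$ both satisfy (A1)--(A3). Let $m\ge2$ and $t_3,\dots,t_m\in\T$. If $(x_{t_1},\dots,x_{t_m})\eqd(\tilde x_{t_1},\dots,\tilde x_{t_m})$, then for some $b\in\R^M$,
\[
(\tilde z_{t_1},\dots,\tilde z_{t_m})\eqd(z_{t_1}+b,\dots,z_{t_m}+b)
\qquad\text{and}\qquad
\tilde\varepsilon_{t_1}\eqd\varepsilon_{t_1}-b .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:noise}. It has one step for each assumption: (A2) makes a quotient of characteristic functions an exponential, (A1) makes the exponent quadratic, and (A3) makes it zero.

\subsection{Identifiability of the mixing function}

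Assume that the support of $s_t$ is a product of intervals $S=S^{(1)}\times\dots\times S^{(N)}$, and that $f$ is a $\mathcal C^1$ diffeomorphism from $S$ onto a manifold $\mathcal M\subset\R^M$. Fix $m\ge2$ and indices $t_1,\dots,t_m$. Assume that each vector $(s^{(i)}_{t_1},\dots,s^{(i)}_{t_m})$ has a density $p^{(i)}$ of class $\mathcal C^2$ on $(S^{(i)})^m$.

For $y=(y_1,\dots,y_m)\in S^m$, let $y^{(i)}=(y^{(i)}_1,\dots,y^{(i)}_m)$ collect the values of the $i$th source. The joint density is $p(y)=\prod_ip^{(i)}(y^{(i)})$. Let $\Omega$ be the set of interior points of $S^m$ at which $p>0$. This set is open and has probability one. Fix $k\neq l$ in $\{1,\dots,m\}$, and define on $\Omega$ the continuous functions
\[
q_i=(\partial_k\partial_l\log p^{(i)})(y^{(i)}),\qquad 1\le i\le N .
\]
\begin{itemize}
\item (B1) [Uniform dependency] No $q_i$ vanishes identically on a nonempty open subset of $\Omega$.
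\item (B2) [Local non-quasi-Gaussianity] On each nonempty open set $A\subset\Omega$, at most one of the $q_i$ has the form
\begin{equation}\label{eq:qg}
q_i=c\,\alpha\big(y^{(i)}_k,y^{(i)}_{*}\big)\,\alpha\big(y^{(i)}_l,y^{(i)}_{*}\big)
\end{equation}
with $c\in\R$ and $\alpha:\R^{m-1}\to\R$. Here $y^{(i)}_{*}$ lists the entries of $y^{(i)}$ other than the $k$th and the $l$th.
\end{itemize}

\begin{Theorem}\label{th:mix}
Consider two models as above, with mixing functions $f:S\to\mathcal M$ and $\tilde f:\tilde S\to\mathcal M$, the first of which satisfies (B1) and (B2). If $(f(s_{t_1}),\dots,f(s_{t_m}))\eqd(\tilde f(\tilde s_{t_1}),\dots,\tilde f(\tilde s_{t_m}))$, then there are a permutation $\sigma$ and bijections $\kappa_r:S^{(\sigma(r))}\to\tilde S^{(r)}$ such that
\[
(\tilde f^{-1})_r=\kappa_r\circ(f^{-1})_{\sigma(r)},\qquad 1\le r\le N .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:mix}. The original theorem assumes $\mathcal C^2$ diffeomorphisms, and is therefore a special case.

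\subsection{Application to SNICA}

Take two models of the form \eqref{eq:model} that satisfy the assumptions above and give the same law to the observed process. Theorem~\ref{th:noise} shows that, once $\tilde f$ is replaced by $\tilde f-b$, the noise-free signals have the same law. Theorem~\ref{th:mix} then identifies the demixing function on $\mathcal M$. Our statements make explicit two conventions that are tacit in the original.

\paragraph{The indices $t_1$ and $t_2$ are distinct.} Otherwise (A2) always holds, and Theorem~\ref{th:noise} fails: an i.i.d.\ Bernoulli sequence can be regarded as pure signal or as pure noise.

\paragraph{The manifold $\mathcal M$ is common to both models.} The original proof also compares $f^{-1}$ and $\tilde f^{-1}$ on one manifold. If the images of $f$ and $\tilde f$ are closed, they coincide automatically, since each is the support of the noise-free law. Appendix~\ref{app:example} shows that the convention cannot be dropped in general.

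\section{Related work}

The denoising theorem of \citet{H21} extends results of \citet{GLL20,GLL22}, and \citet{CGL25} adapt the method of those papers to repeated measurements. From this line of work we take the cancellation of the noise in \eqref{eq:cross} and the use of (A2) to match zeros. The use of (A3) to exclude a quadratic exponent is due to \citet{H21}. Our change is to restrict to a line from the outset, as in the Cram\'er--Wold device. There is then no total degree to bound and no quadratic form to decompose. The estimate that replaces Hadamard's theorem combines two classical tools: Jensen's bound for a quotient, familiar from Nevanlinna theory, and the formula for Taylor coefficients in terms of the real part \citep[Chapter~5]{SS03}.

The matrix identity \eqref{eq:matrix} and the notion of quasi-Gaussianity come from \citet{HM17}. That paper, \citet{SO23} and \citet{H21} all continue with an eigenvalue argument. \citet{L25} observes that the identity needs only $\mathcal C^1$ mixing, and concludes by joint diagonalization under a different hypothesis, which directly supplies the required non-proportionality. \citet{HST19} and \citet{YCZ22} exclude two nonzero entries in a row of the Jacobian, as we do, but by means of third derivatives and a linear independence assumption. Arguments based on mixed derivatives of log-densities are also known in linear ICA \citep{T04}. The step that we believe to be new is the passage from \eqref{eq:entry} to \eqref{eq:qg} by division. The final connectedness argument is standard.

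Later work on spatial data \citep{H24} applies the two SNICA theorems as stated. We know of no proof at their level of generality other than the original one.

\paragraph{Limitations} We simplify the proofs, but keep the tail condition (A1) and the additivity and independence of the noise. The results concern exact laws, and give no estimation rates.

\section{Conclusion}

The identifiability of SNICA follows from two elementary arguments. Each begins by cancelling a factor attached to a single index: the characteristic function of the noise in one case, and a Jacobian determinant in the other. What remains is settled by Jensen's formula for denoising, and by a division for demixing.

\begin{thebibliography}{99}

\bibitem[Capitao-Miniconi et~al.(2025)]{CGL25}
Capitao-Miniconi, J., Gassiat, \'E., and Leh\'ericy, L. (2025). Deconvolution of repeated measurements corrupted by unknown noise. \emph{Electronic Journal of Statistics}, 19(2):4141--4173.

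\bibitem[Gassiat et~al.(2020)]{GLL20}
Gassiat, \'E., Le~Corff, S., and Leh\'ericy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{Journal of Machine Learning Research}, 21.

\bibitem[Gassiat et~al.(2022)]{GLL22}
Gassiat, \'E., Le~Corff, S., and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50(1). arXiv:2006.14226.

\bibitem[H\"alv\"a et~al.(2021)]{H21}
H\"alv\"a, H., Le~Corff, S., Leh\'ericy, L., So, J., Zhu, Y., Gassiat, \'E., and Hyv\"arinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. In \emph{NeurIPS}. arXiv:2106.09620.

\bibitem[H\"alv\"a et~al.(2024)]{H24}
H\"alv\"a, H., So, J., Turner, R.~E., and Hyv\"arinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. In \emph{AISTATS}. arXiv:2311.16849.

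\bibitem[Hyv\"arinen and Morioka(2017)]{HM17}
Hyv\"arinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. In \emph{AISTATS}.

\bibitem[Hyv\"arinen and Pajunen(1999)]{HP99}
Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12(3):429--439.

\bibitem[Hyv\"arinen et~al.(2019)]{HST19}
Hyv\"arinen, A., Sasaki, H., and Turner, R.~E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. In \emph{AISTATS}. arXiv:1805.08651.

\bibitem[Liu(2025)]{L25}
Liu, S. (2025). Self-sufficient independent component analysis for demixing flows. arXiv:2512.00665, revised version.

\bibitem[Schell and Oberhauser(2023)]{SO23}
Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. \emph{Annals of Statistics}, 51(2). arXiv:2102.02876.

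\bibitem[Stein and Shakarchi(2003)]{SS03}
Stein, E.~M. and Shakarchi, R. (2003). \emph{Complex Analysis}. Princeton University Press.

\bibitem[Theis(2004)]{T04}
Theis, F.~J. (2004). A new concept for separability problems in blind source separation. \emph{Neural Computation}, 16(9).

\bibitem[Yao et~al.(2022)]{YCZ22}
Yao, W., Chen, G., and Zhang, K. (2022). Temporally disentangled representation learning. In \emph{NeurIPS}. arXiv:2210.13647.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:noise}}\label{app:noise}

By (A1) and the equality of the marginals, $\E e^{c\|z_t\|}<\infty$ for all $c$ and $t$, and likewise for $\tilde z_t$. With H\"older's inequality, this supplies all the integrability needed below. Moving the means into the noise, we may assume that both signals are centred, and prove the theorem with $b=0$.

Let $\psi$ be the characteristic function of $\varepsilon_t$. Fix a nonzero $\eta\in\R^M$ and put $Y=\langle\eta,z_{t_2}\rangle$. For $u\in\R^M$, define the entire functions
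\[
F_u(w)=\E\big[e^{\ii\langle u,x_{t_1}\rangle}e^{\ii wY}\big],\qquad \phi(w)=F_0(w)=\E e^{\ii wY}.
\]
Define $\tilde\psi,\tilde Y,\tilde F_u,\tilde\phi$ in the same way for the second model.

\paragraph{Step 1: $\tilde\phi/\phi$ has no poles and no zeros.}
The vector $\varepsilon_{t_2}$ is independent of $(x_{t_1},z_{t_2})$. Evaluating the characteristic function of $(x_{t_1},x_{t_2})$ at $(u,w\eta)$ in both models therefore gives
\begin{equation}\label{eq:cf}
F_u(w)\,\psi(w\eta)=\tilde F_u(w)\,\tilde\psi(w\eta),\qquad w\in\R .
\end{equation}
For small real $w$, divide \eqref{eq:cf} by its case $u=0$. By the identity theorem,
\begin{equation}\label{eq:cross}
F_u\,\tilde\phi=\tilde F_u\,\phi\qquad\text{on }\C .
\end{equation}
Let $w_0\in\C$. Then $F_u(w_0)=\psi(u)\hat\mu(u)$, where $\mu$ is the complex measure $D\mapsto\E[e^{\ii w_0Y}\mathbf 1_{\{z_{t_1}\in D\}}]$. Assumption (A2) with $\zeta=\ii w_0\eta$ says that $\mu\ne0$. Since $\psi$ has no zero near the origin, (F) provides a $u$ with $F_u(w_0)\ne0$. Thus $\tilde\phi/\phi=\tilde F_u/F_u$ has no pole at $w_0$. Exchanging the models shows that it has no zero there either. As its value at $0$ is $1$, we can write $\tilde\phi/\phi=e^g$ with $g(w)=\sum_{n\ge1}c_nw^n$ entire.

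\paragraph{Step 2: $g$ is quadratic.}
On the circle $|w|=r$ we have $|\phi(w)|\le\E e^{rY}+\E e^{-rY}$, and likewise for $\tilde\phi$. By (A1), $\log|\phi|$ and $\log|\tilde\phi|$ thus have a common upper bound $L(r)=o(r^3)$ on this circle. Choose $r$ so that neither $\phi$ nor $\tilde\phi$ vanishes on it. There,
\[
\re g=\big(L(r)-\log|\phi|\big)-\big(L(r)-\log|\tilde\phi|\big).
\]
Both brackets are nonnegative, and by (J) each has mean at most $L(r)$. Hence $|\re g|$ has mean at most $2L(r)$, and for $n\ge1$,
\[
|c_n|\,r^n=\left|\frac1\pi\int_0^{2\pi}\re g(re^{\ii\theta})\,e^{-\ii n\theta}\,d\theta\right|\le4L(r).
\]
Letting $r\to\infty$ gives $c_n=0$ for $n\ge3$. Since $Y$ and $\tilde Y$ are centred, comparing the first two derivatives at $0$ yields
\[
\tilde\phi(w)=\phi(w)\,e^{-\delta w^2/2},\qquad\delta=\Var\tilde Y-\Var Y .
\]

\paragraph{Step 3: the laws agree.}
If $\delta>0$, then $\langle\eta,\tilde z_{t_1}\rangle\eqd\tilde Y$ has the law of $Y$ plus an independent $\mathcal N(0,\delta)$ variable, contrary to (A3). Exchanging the models excludes $\delta<0$. So $\tilde\phi=\phi$.

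Now \eqref{eq:cf} with $u=0$ gives $\psi(w\eta)=\tilde\psi(w\eta)$ for real $w$ outside the isolated zeros of $\phi$, hence for all real $w$ by continuity. Since $\eta$ was arbitrary, the two noise laws coincide.

Finally, $(\varepsilon_{t_1},\dots,\varepsilon_{t_m})$ and $(\tilde\varepsilon_{t_1},\dots,\tilde\varepsilon_{t_m})$ have the same characteristic function, which is nonzero near the origin. Cancelling it from that of the observations shows that the characteristic functions of $(z_{t_1},\dots,z_{t_m})$ and $(\tilde z_{t_1},\dots,\tilde z_{t_m})$ agree near the origin. By (F), applied to the difference of their laws, these laws are equal. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:mix}}\label{app:mix}

The map $h=\tilde f^{-1}\circ f$ is a homeomorphism from $S$ onto $\tilde S$. On the interior $S^\circ$ it is $\mathcal C^1$, with invertible Jacobian matrix $J=(\partial_ih_r)_{r,i}$. Put $K=(J^\top)^{-1}$.

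\paragraph{Step 1: an identity for each entry of $J$.}
By hypothesis, $(h(s_{t_1}),\dots,h(s_{t_m}))$ has density $\tilde p$. Changing variables gives
\[
\log p(y)-\log\tilde p\big(h(y_1),\dots,h(y_m)\big)=\sum_{\nu=1}^m\log|\det J(y_\nu)| .
\]
This holds at every point of $\Omega$, because the densities and $J$ are continuous. The left side is $\mathcal C^1$, and its derivative in $y_k^{(i)}$ is
\[
(\partial_k\log p^{(i)})(y^{(i)})-\sum_{r=1}^NJ_{ri}(y_k)\,(\partial_k\log\tilde p^{(r)})\big(h_r(y_1),\dots,h_r(y_m)\big).
\]
The form of the right side shows that this derivative does not depend on $y_l$. Differentiating it in $y_l$, we obtain
\begin{equation}\label{eq:matrix}
\diag(q_1,\dots,q_N)=J(y_k)^\top\diag(\tilde q_1,\dots,\tilde q_N)\,J(y_l),
\end{equation}
where $\tilde q_r=(\partial_k\partial_l\log\tilde p^{(r)})(h_r(y_1),\dots,h_r(y_m))$. Multiply on the left by $K(y_k)$ and read off the $(r,i)$ entry:
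\begin{equation}\label{eq:entry}
K_{ri}(y_k)\,q_i=\tilde q_r\,J_{ri}(y_l),\qquad y\in\Omega .
\end{equation}

\paragraph{Step 2: no row of $J$ has two nonzero entries.}
Suppose that $J_{ri}J_{rj}\ne0$, with $i\ne j$, at some point of $S^\circ$, and hence on a nonempty open set $U\subset S^\circ$. Since $S$ is the support of $s_{t_l}$, the open set $\{y\in\Omega:y_l\in U\}$ has positive probability, so it is nonempty. Applying (B1) to $q_1,\dots,q_N$ in turn, we find in it a box $A$ (a product of $mN$ nonempty open intervals) on which no $q_n$ has a zero. Shrink $A$ so that, for each $n$, the coordinates $y_k^{(n)}$ and $y_l^{(n)}$ range over disjoint intervals.

Taking determinants in \eqref{eq:matrix} shows that $\tilde q_r$ has no zero on $A$. So both sides of \eqref{eq:entry} are nonzero on $A$, for $(r,i)$ and for $(r,j)$. Dividing one equation by the other gives
\[
q_i=q_j\cdot\frac{K_{rj}(y_k)}{K_{ri}(y_k)}\cdot\frac{J_{ri}(y_l)}{J_{rj}(y_l)}\qquad\text{on }A .
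\]
Freeze $y^{(n)}$ for every $n\ne i$. The three factors on the right become a constant $c$, a function $\beta(y_k^{(i)})$ and a function $\gamma(y_l^{(i)})$. Since $A$ is a box and $q_i$ does not involve the frozen variables,
\[
q_i=c\,\beta\big(y_k^{(i)}\big)\,\gamma\big(y_l^{(i)}\big)\qquad\text{on all of }A .
\]
The functions $\beta$ and $\gamma$ are defined on disjoint intervals, so they are restrictions of one function $\alpha$. Thus $q_i$ has the form \eqref{eq:qg} on $A$, with no dependence on $y_*^{(i)}$. Exchanging $i$ and $j$ shows that $q_j$ also has this form on $A$. This contradicts (B2).

\paragraph{Step 3: $h$ acts coordinate by coordinate.}
Since $J$ is invertible, each of its rows has exactly one nonzero entry. For fixed $r$, the open sets $\{J_{ri}\ne0\}$, $1\le i\le N$, are disjoint and cover the connected set $S^\circ$. One of them, say the one with $i=\sigma(r)$, is therefore all of $S^\circ$. Invertibility of $J$ makes $\sigma$ a permutation.

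All other partial derivatives of $h_r$ vanish on the box $S^\circ$. Hence $h_r(s)=\kappa_r(s^{(\sigma(r))})$ for some function $\kappa_r$, first on $S^\circ$ and then on $S$ by continuity. As $h$ is a bijection between the products $S$ and $\tilde S$, each $\kappa_r$ is a bijection from $S^{(\sigma(r))}$ onto $\tilde S^{(r)}$. The theorem follows from $\tilde f^{-1}=h\circ f^{-1}$. \hfill$\square$

\section{The role of the common manifold}\label{app:example}

This example is not used in the proofs. Let $\T=\{1,2\}$. Take two sources $v$ and $\theta$ with joint density proportional to $\exp\{v_1^2v_2^2+\cos(\theta_1-\theta_2)\}$, and map them into a M\"obius band by
\[
(v,\theta)\longmapsto(e^{\ii\theta},ve^{\ii\theta/2})\in\C^2=\R^4 .
\]
Let $v\in(-1,1)$ in both models. Let $\theta\in(0,2\pi)$ in the first model and $\theta\in(-\pi,\pi)$ in the second, so that the band is cut along different segments.

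The mixed log-derivatives are $4v_1v_2$ and $\cos(\theta_1-\theta_2)$. The second does not factor on any open set, since $\partial_1\partial_2\log|\cos(\theta_1-\theta_2)|=\cos^{-2}(\theta_1-\theta_2)\neq0$. So (B1) and (B2) hold. They still hold after each interval is smoothly reparametrized by $\R$, which makes $S=\tilde S=\R^2$.

In the coordinates $(v,\theta)$, the map $\tilde f^{-1}\circ f$ is the identity for $\theta<\pi$, and sends $(v,\theta)$ to $(-v,\theta-2\pi)$ for $\theta>\pi$. It preserves Lebesgue measure and the displayed density, so the two mixtures have the same law. However, it does not act coordinate by coordinate.

\end{document}
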